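\documentclass[11pt]{amsart}
\usepackage{amssymb,tikz}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Optimal order of stability at the Landau rate]{The optimal order of $L^2$-stability for sampling equally spaced frequency bands at the Landau rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study functions on $\RR^d$ whose spectrum lies in a cubic array of $(2M+1)^d$ unit cubes, $M\ge1$, with noninteger spacing $N>1$. Let $\mu=\min\{2M+1,1/(N-1)\}$. We prove that the best ratio of the stability constants, over all separated sampling sets of Landau density, lies between $1+\frac23\mu$ and $1+C^d\mu$, where $C$ is an absolute constant. The upper bound is achieved by explicit periodic nonuniform sampling sets, and the reconstruction uses only one-dimensional Vandermonde systems. For Cartesian product sets of the same density the ratio is at least $\mu^d$. When $d=1$ the best ratio is $\mu+O(1)$, and it equals $\mu+1$ if $\mu$ is an integer.
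\end{abstract}

\maketitle

\section{Introduction}

A signal that occupies several separate frequency bands can be recorded at a rate governed by the total size of the bands, however far apart they are. This saving is useful only if errors in the measurements are not greatly amplified by the reconstruction. It is therefore natural to ask how much amplification is unavoidable at the lowest possible rate, and where the samples should be placed to keep it that small.

To make the question precise, let $\Sigma\subset\RR^d$ be a finite union of bounded boxes, and let $\BB(\Sigma)$ be the space of functions in $L^2(\RR^d)$ whose Fourier transform vanishes almost everywhere outside $\Sigma$. A separated set $X\subset\RR^d$ is a \emph{stable sampling set} for $\BB(\Sigma)$ if there are constants $0<A\le B<\infty$ with
\begin{equation}\label{eq:stab}
A\|f\|_{L^2(\RR^d)}^2\le\sum_{x\in X}|f(x)|^2\le B\|f\|_{L^2(\RR^d)}^2,\qquad f\in\BB(\Sigma).
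\end{equation}
We write $\kappa(X)=B/A$ for the ratio of the best constants. Landau's theorem \cite{Landau} says that a stable sampling set has lower density $D^-(X)\ge|\Sigma|$. In the case of equality, $X$ samples at the \emph{Landau rate}.

Extending a one-dimensional result of Engquist and Frederick \cite{EF}, Frederick \cite{F} considered the spectra
\begin{equation}\label{eq:Omega}
\Omega_{M,N}=(-\tfrac12,\tfrac12)^d+N\{-M,\dots,M\}^d,\qquad N\ge1.
\end{equation}
At the Landau rate, the main theorem of \cite{F} concerns the sets $\ZZ^d+\delta\{0,\dots,2M\}^d$ with $0<\delta\le1/((2M+1)N)$, and gives
\begin{equation}\label{eq:old}
A\ge(2M+1)^{-d}\prod_{m=1}^{2M}\sin^{2d}(m\pi\delta),\qquad B\le(2M+1)^{2d}.
\end{equation}
The resulting bound on $\kappa(X)$ grows exponentially in $M$ and tends to infinity with $N$.

Stable periodic sampling at the Landau rate is possible for every bounded multi-tile \cite{GL,Kol}, and Frederick and Okoudjou \cite{FO} extended the algorithm of \cite{F} to a class of multi-tiles, leaving aside the best choice of the shifts. For fixed $N>2$ and $\delta=1/((2M+1)N)$, the discrete Kadec theorem \cite{YT} gives a bound on $\kappa(X)$ that is independent of $M$, but it does not apply to narrow gaps. Bounds for general spectra are available if one oversamples \cite{BV}. The closest results on optimality are those of Huang \cite{H1,H2}, who determined the best ratio at the Landau rate for two equal intervals on the line. It is $3$ when the gap is positive and shorter than the intervals. We know of no earlier determination of its dependence on the number of bands.

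In this paper we find the order of the best ratio for the spectra \eqref{eq:Omega}, for all $M$ and $N$, up to a factor that depends only on $d$. In each fixed dimension it is at most linear in $M$, and linear growth is unavoidable when the gaps are narrow. For narrow gaps, every Cartesian product set at the Landau rate, including those of \cite{F}, has ratio at least of order $M^d$. The main result and the lemmas behind it are in \S\ref{sec:main}. The sampling sets and the reconstruction algorithm are described in \S\ref{sec:alg}, and the proof is completed in \S\ref{sec:proof}.

\subsection*{Notation}
We put $\ee(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)\ee(-\ip{x}{\xi})\,dx$. A set is separated if the distances between its points have a positive lower bound, and
\[
D^-(X)=\liminf_{R\to\infty}\,\inf_{x\in\RR^d}R^{-d}\,\#\bigl(X\cap(x+[0,R)^d)\bigr).
\]
The group $\ZZ/n\ZZ$ is denoted by $\ZZ_n$. Unmarked norms are $L^2$, $\ell^2$ or operator norms. The letters $C_0,C_1,\dots$ denote absolute positive constants.

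\section{Main result}\label{sec:main}

Throughout, $M\ge1$ is an integer, $N>1$ is real, and
\[
K=2M+1,\qquad \mu=\min\Bigl\{K,\frac1{N-1}\Bigr\}.
\]
Let $\kappa_d(M,N)$ be the infimum of $\kappa(X)$ over all stable sampling sets $X\subset\RR^d$ for $\BB(\Omega_{M,N})$, periodic or not, with $D^-(X)=K^d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $d,M\ge1$ and $N>1$.
\begin{enumerate}
\item[(a)] There is an explicit set $X$, consisting of $(KP)^d$ cosets of $P\ZZ^d$ for an integer $1\le P\le2M$, whose samples determine every $f\in\BB(\Omega_{M,N})$ and satisfy \eqref{eq:stab} with
\[
\frac{K^d}{1+C^d\mu}\le A\le B\le C^dK^d,\qquad \frac BA\le1+C^d\mu.
\]
\item[(b)] If $N$ is not an integer, then $\kappa_d(M,N)>\mu$ and
\[
1+\tfrac23\mu\le\kappa_d(M,N)\le1+C^d\mu.
\]
\item[(c)] If $N$ is not an integer, then $\mu<\kappa_1(M,N)\le\mu+C$. If in addition $\mu$ is an integer, then $\kappa_1(M,N)=\mu+1$.
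\item[(d)] If $N$ is not an integer and $X=X_1\times\dots\times X_d$, $X_i\subset\RR$, is a stable sampling set for $\BB(\Omega_{M,N})$ with $D^-(X)=K^d$, then $\kappa(X)\ge\kappa_1(M,N)^d>\mu^d$.
\end{enumerate}
\end{theorem}

Integer spacings must be excluded from (b)--(d). For them, formula \eqref{eq:parseval} below shows that $\ZZ^d+\frac1{KN}\{0,\dots,2M\}^d$ has $A=B=K^d$, so $\kappa_d(M,N)=1$.

The construction is simplest when $1<N\le1+1/K$, so that $\mu=K$. In that case the set in (a) is
\begin{equation}\label{eq:example}
X=\tfrac1{K+1}\bigl\{y\in\ZZ^d : y_1+\dots+y_i\not\equiv0 \pmod{K+1}\ \text{ for } 1\le i\le d\bigr\},
\end{equation}
and the proof gives
\begin{equation}\label{eq:examplebound}
K+1\le\kappa_d(M,N)\le\kappa(X)\le1+\frac{4^d-1}{3}K.
\end{equation}
By (c) and (d), every product set of the same density has ratio at least $(K+1)^d$. Figure~\ref{fig} compares the two patterns. We have not optimized $C$, and we do not determine whether the exponential factor in $d$ is necessary.

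\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.5]
\foreach \x in {0,...,5}{\foreach \y in {0,...,5}{
 \draw (\x,\y) circle (4pt); \draw (\x+9,\y) circle (4pt);}}
\foreach \x in {1,...,5}{\foreach \y in {1,...,5}{
 \fill (\x,\y) circle (4pt); \fill (\x+9,{mod(\y-\x+6,6)}) circle (4pt);}}
\end{tikzpicture}
\caption{One period of a product set (left) and of the set \eqref{eq:example} (right), for $d=2$ and $K=5$. The filled points are sampled.}\label{fig}
\end{figure}

Translating the spectrum multiplies each function by a unimodular factor, so it does not change the constants in \eqref{eq:stab}. We may therefore replace $\Omega_{M,N}$ by $S^d$, where
\[
S=[0,1)+N\{0,\dots,K-1\}.
\]

\subsection{Subsampling formula}
We start from the usual reduction of periodic sampling to a family of matrices, as in \cite{F,FO,Kol}. Let $P\ge1$ be an integer, $I=[0,1/P)^d$, $f\in\BB(S^d)$ and $x\in\RR^d$. For $\xi\in I$ put
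\[
F_x(\xi)=\sum_{j\in\ZZ^d}\hat f(\xi+j/P)\,\ee(\ip jx/P).
\]
Fourier inversion gives $f(z)=\int_IF_x(\xi)\ee(\ip\xi z)\,d\xi$ for $z\in x+P\ZZ^d$. Hence, with convergence in $L^2(I)$,
\begin{equation}\label{eq:parseval}
F_x(\xi)=P^d\sum_{z\in x+P\ZZ^d}f(z)\ee(-\ip\xi z),\qquad
\sum_{z\in x+P\ZZ^d}|f(z)|^2=P^{-d}\int_I|F_x|^2 .
\end{equation}
The indices that contribute to $F_x(\xi)$ are those in $J(P\xi_1)\times\dots\times J(P\xi_d)$, where
\begin{equation}\label{eq:fiber}
J(t)=\{j\in\ZZ:j+t\in PS\}=\{\lceil mPN-t\rceil+i:0\le m<K,\ 0\le i<P\}.
\end{equation}

In general the shape of $J(t)$ varies with $t$. We now choose $P$ so that a single matrix describes all $t$. Two of the $K+1$ numbers consisting of $1$ and the fractional parts of $0,N,\dots,(K-1)N$ are within $1/K$ of each other. Thus there are integers $1\le P\le K-1$ and $r$ with $|PN-r|\le1/K$. Fix the smallest such $P$, and write
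\[
PN=r+s\theta,\qquad s\in\{-1,1\},\quad 0\le\theta\le1/K,
\]
with $s=1$ if $\theta=0$. Define
\begin{equation}\label{eq:param}
n=Kr+s,\qquad k=KP,\qquad h=n-k.
\end{equation}

\begin{lemma}\label{lem:fiber}
We have $h\ge1$ and
\begin{equation}\label{eq:kh}
\frac kh\le\frac K{K-1}\,\mu\le\min\{\tfrac32\mu,\ \mu+\tfrac32\}.
\end{equation}
For each $t$ there is an integer $\tau(t)$ such that $j\mapsto Kj-\tau(t)\pmod n$ is a bijection from $J(t)$ onto $\{0,\dots,k-1\}$.
\end{lemma}

\begin{proof}
Since $r\ge PN-1/K>P-1$, we have $r\ge P$. If $r=P$, then $s=1$ and $N-1\le1/K$. By minimality $P=1$, so $h=1$ and $k/h=K=\mu$. If $r>P$, then $h=K(r-P)+s\ge K-1\ge P$, so $k/h\le K$. Moreover
\[
k(N-1)=K(r-P)+sK\theta\le h+1\le\tfrac K{K-1}h.
\]
This proves the first inequality in \eqref{eq:kh}. The second follows from $K\ge3$ and $\mu\le K$.

By \eqref{eq:fiber}, the elements of $J(t)$ are $mr+c_m+i$, where $c_m=\lceil sm\theta-t\rceil$. As $(K-1)\theta<1$, there is $m_0\in\{1,\dots,K\}$ such that $c_m=c_0$ for $m<m_0$ and $c_m=c_0+s$ for $m_0\le m<K$. Put $m'=m$ in the first case and $m'=m-K$ in the second. Since $Kr\equiv-s\pmod n$,
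\[
K(mr+c_m+i)\equiv Kc_0+Ki-sm'\pmod n.
\]
The numbers $m'$ are $K$ consecutive integers. So the right side runs once through $KP$ consecutive integers, and we let $\tau(t)$ be the smallest of them.
\end{proof}

Let $j_t(l)$ be the element of $J(t)$ that is mapped to $l$. Both $\tau$ and $j_t(l)$ are piecewise constant in $t$, and we apply them to vectors coordinatewise. For $\xi\in I$, $l\in\{0,\dots,k-1\}^d$ and $y\in\ZZ_n^d$, set
\begin{equation}\label{eq:p}
a_l(\xi)=\hat f\bigl(\xi+j_{P\xi}(l)/P\bigr),\qquad p_\xi(y)=\sum_la_l(\xi)\,\ee(\ip ly/n).
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\Gamma\subset\ZZ_n^d$ have $k^d$ elements, and let
\begin{equation}\label{eq:X}
X=P\ZZ^d+\tfrac kn\Gamma,\qquad V=\bigl(\ee(\ip ly/n)\bigr)_{y\in\Gamma,\ l\in\{0,\dots,k-1\}^d}.
\end{equation}
Then $X$ consists of $k^d$ cosets of $P\ZZ^d$ and has density $K^d$. The inequalities \eqref{eq:stab} hold on $\BB(S^d)$ with $A=P^{-d}\sigma_{\min}(V)^2$ and $B=P^{-d}\sigma_{\max}(V)^2$. Furthermore,
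\begin{equation}\label{eq:data}
p_\xi(y)=\ee(-\ip{\tau(P\xi)}y/n)\,F_{ky/n}(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Since $K$ and $n$ are coprime, an integer vector $y$ satisfies $ky/n\in P\ZZ^d$ exactly when $y\in n\ZZ^d$. So the cosets are well defined and distinct. For $x=ky/n$ we have $\ip jx/P=\ip{Kj}y/n$, and \eqref{eq:data} follows from Lemma~\ref{lem:fiber}. By \eqref{eq:parseval} and Plancherel's theorem,
\[
\sum_{x\in X}|f(x)|^2=P^{-d}\int_I\|Va(\xi)\|^2d\xi,\qquad \|f\|^2=\int_I\|a(\xi)\|^2d\xi.\qedhere
\]
\end{proof}

\subsection{Vandermonde matrix estimates for $d=1$}
We need well-conditioned square Vandermonde matrices whose nodes are $n$th roots of unity. For an integer $1\le g\le n/2$, define
\[
R_j=\frac{nj(j-g)}{2g},\qquad y_j=\lfloor R_{j+1}\rfloor-\lfloor R_j\rfloor,\qquad H_{n,g}=\{y_0,\dots,y_{g-1}\}\subset\ZZ_n.
\]
This rounds equally spaced points so that the errors have bounded partial sums. The use of such cancellation goes back to Avdonin \cite{Av} and Seip \cite{Seip}, and quantitative results of this type are in \cite{AN}. We prove the uniform statement that we need by the classical generating function method of Levin and Golovin.

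\begin{lemma}\label{lem:vand}
The set $H_{n,g}$ has $g$ elements. The squared singular values of
\[
W_{n,g}=\bigl(\ee(ly/n)\bigr)_{y\in H_{n,g},\ 0\le l<g}
\]
lie in $[g/\gamma,\gamma g]$ for some $1\le\gamma\le1+C_0\,g/n$. If $g=1$, then $H_{n,g}=\{0\}$ and one can take $\gamma=1$.
\end{lemma}

\begin{proof}
The last assertion is clear. Write $W=W_{n,g}$, $\beta=g/n$, $u_j=R_j-\lfloor R_j\rfloor$ and $t_j=R_{j+1}-R_j=t_0+jn/g$. Then
\[
y_j=t_j+\eta_j,\qquad \eta_j=u_j-u_{j+1}\in(-1,1),\qquad u_0=u_g=0.
\]
Since $n/g\ge2$, the intervals $(t_j-1,t_j+1)$, $0\le j<g$, are disjoint modulo $n$. In particular the $y_j$ are distinct in $\ZZ_n$.

The matrix $W_0=(\ee(lt_j/n))_{j,l}$ is $\sqrt g$ times a unitary matrix. As in \cite{DE}, expand
\[
W=\sum_{\nu\ge0}\frac{(2\pi i)^\nu}{\nu!}\operatorname{diag}(\eta_j)^\nu\,W_0\operatorname{diag}(l/n)^\nu
\]
to get $\|W-W_0\|\le(e^{2\pi\beta}-1)\sqrt g$. This gives the upper bound for all $\beta\le1/2$, and the lower bound for $\beta\le1/16$. It remains to show that $\sigma_{\min}(W)^2/g$ is bounded below by an absolute positive constant when $1/16\le\beta\le1/2$.

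Let $z_j=\ee(y_j/n)$, $\omega(z)=\prod_j(1-\bar z_jz)$ and $\rho=e^{-1/g}$. Fix $z$ with $|z|=\rho$ and put $\Phi(t)=\log|1-z\,\ee(-t/n)|$. Differentiating twice gives $|\Phi''(t)|\le4\pi^2n^{-2}\rho\,|1-z\,\ee(-t/n)|^{-2}$, so
\[
\int_0^n|\Phi''|\le\frac{4\pi^2\rho}{n(1-\rho^2)}=\frac{2\pi^2}{n\sinh(1/g)}\le\pi^2.
\]
Taylor's formula on the disjoint intervals above, and summation by parts, give
\begin{gather*}
\sum_j|\Phi(y_j)-\Phi(t_j)-\eta_j\Phi'(t_j)|\le\pi^2,\\
\Bigl|\sum_j\eta_j\Phi'(t_j)\Bigr|=\Bigl|\sum_{j=1}^{g-1}u_j\bigl(\Phi'(t_j)-\Phi'(t_{j-1})\bigr)\Bigr|\le\pi^2.
\end{gather*}
Also $\sum_j\Phi(t_j)=\log|1-z^g\ee(-gt_0/n)|\in[-1,1]$. As $\log|\omega(z)|=\sum_j\Phi(y_j)$, we obtain
\begin{equation}\label{eq:omega}
C_1^{-1}\le|\omega(z)|\le C_1\qquad(|z|=\rho).
\end{equation}

Put $\omega_j=\prod_{i\ne j}(1-\bar z_iz_j)$. For $|\zeta|=1$ we have $|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2\le g^{-2}+|1-\zeta|^2$. The sum of $|1-\zeta|^{-2}$ over the $n$th roots of unity $\zeta\neq1$ is $(n^2-1)/12$. Therefore
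\[
|\omega(\rho z_j)|^2\le g^{-2}|\omega_j|^2\prod_{i\ne j}\Bigl(1+\frac1{g^2|z_i-z_j|^2}\Bigr)\le g^{-2}|\omega_j|^2\exp\Bigl(\frac{n^2}{12g^2}\Bigr).
\]
Since $n\le16g$, \eqref{eq:omega} yields $|\omega_j|\ge g/C_2$.

Finally let $Q(z)=\sum_{l<g}a_lz^l$ and $b_j=Q(z_j)/\omega_j$, so that $\|b\|\le C_2\|Wa\|/g$. By Lagrange interpolation, for $|z|<1$,
\[
Q(z)=\omega(z)\sum_j\frac{b_j}{1-\bar z_jz}=\omega(z)\sum_{\nu\ge0}z^\nu\sum_jb_j\bar z_j^{\,\nu}.
\]
Apply Parseval's identity on $|z|=\rho$, and then on $\ZZ_n$ to each block of $n$ consecutive values of $\nu$. This gives
\[
e^{-2}\|a\|^2\le C_1^2\sum_{\nu\ge0}\rho^{2\nu}\Bigl|\sum_jb_j\bar z_j^{\,\nu}\Bigr|^2\le\frac{C_1^2\,n}{1-\rho^{2n}}\|b\|^2\le\frac{C_3}g\|Wa\|^2.\qedhere
\]
\end{proof}

\subsection{Lower bounds for arbitrary sampling sets}
The two lower bounds below exploit the fact that \eqref{eq:stab} holds with the same constants on every translate of the spectrum. Kozma, Nitzan and Olevskii \cite{KNO} compared translates in this way to constrain Riesz bounds. The first bound handles narrow gaps and allows some oversampling. For two intervals on the line, a transfer argument of this kind appears in \cite{H1}.

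\begin{lemma}\label{lem:narrow}
Let $q$ be an integer with $2\le q\le\mu$. If $X$ is a stable sampling set for $\BB(S^d)$ and
\[
D^-(X)<K^d+(K-q+1)(N-1)K^{d-1},
\]
then $\kappa(X)\ge q+1$.
\end{lemma}

\begin{proof}
Put $\varepsilon=N-1$ and $E=[0,KN-(q-1)\varepsilon)$, so that $|E|=K+(K-q+1)\varepsilon$. The sets
\[
G_i=N\ZZ+[-i\varepsilon,(1-i)\varepsilon),\qquad 0\le i\le q,
\]
are disjoint, because $(q+1)\varepsilon\le N$. Moreover
\[
E\setminus G_i\subset[-i\varepsilon,KN+(1-i)\varepsilon)\setminus G_i=S+(1-i)\varepsilon.
\]
Choose a measurable partition $E=E_0\cup\dots\cup E_q$ with $E_i\supset E\cap G_i$. Any union of at most $q$ of the parts lies in a translate of $S$.

Let $f\in\BB(E\times S^{d-1})$, and decompose it orthogonally as $f=\sum f_i$ with $f_i\in\BB(E_i\times S^{d-1})$. Let $v_i\in\ell^2(X)$ be the sequence of samples of $f_i$, and let $v=\sum v_i$. We may apply \eqref{eq:stab} to each $f-f_i$ and, since $q\ge2$, to each $f_i-f_j$. Hence
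\begin{align*}
(q-1)\|v\|^2+\sum_i\|v_i\|^2&=\sum_i\|v-v_i\|^2\ge qA\|f\|^2,\\
(q+1)\sum_i\|v_i\|^2-\|v\|^2&=\sum_{i<j}\|v_i-v_j\|^2\le qB\|f\|^2.
\end{align*}
Eliminating $\sum\|v_i\|^2$ gives $q\|v\|^2\ge((q+1)A-B)\|f\|^2$. If $B<(q+1)A$, then $X$ is a stable sampling set for $\BB(E\times S^{d-1})$. Landau's theorem then gives $D^-(X)\ge|E|K^{d-1}$, contrary to the hypothesis.
\end{proof}

For wide gaps we first pass to a set without redundant samples. The existence of such a weak limit of translates is due to Enstad and van Velthoven \cite{EV}; see also \cite[Theorem~1.1]{H1}. We include a proof for our spectra.

\begin{lemma}\label{lem:limit}
Let $X$ be a stable sampling set for $\BB(S^d)$ with constants $A,B$ and $D^-(X)=K^d$. Then there is a stable sampling set $X'$ with the same constants for which $f\mapsto f|_{X'}$ maps $\BB(S^d)$ onto $\ell^2(X')$.
\end{lemma}

\begin{proof}
Let $\hat\varphi$ be the indicator function of $S^d$ and $\varphi_x=\varphi(\cdot-x)$, so that $f(x)=\ip f{\varphi_x}$ and $\|\varphi_x\|^2=K^d$. Let $Tf=f|_X$ and $\tilde\varphi_x=(T^*T)^{-1}\varphi_x$, and let $\Pi=T(T^*T)^{-1}T^*$ be the projection onto the range of $T$. The function $w(x,z)=\tilde\varphi_x(z)\overline{\varphi_x(z)}$ satisfies
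\[
\int w(x,z)\,dz=\Pi_{xx},\qquad \sum_{x\in X}w(x,z)=K^d.
\]
So for a cube $Q$ of side $R\ge1$,
\[
\sum_{x\in X\cap Q}\Pi_{xx}-K^dR^d=\sum_{x\in X\cap Q}\int_{Q^c}w\,dz-\int_Q\sum_{x\in X\setminus Q}w\,dz.
\]
We have $\|\tilde\varphi_x\|^2\le K^d/A^2$ and $\sum_{x\in X}|\tilde\varphi_x(z)|^2\le K^d/A$. By Cauchy--Schwarz and separation, the squared modulus of the right side is at most
\[
O(R^d)\int|\varphi(v)|^2\,\#\bigl(X\cap(Q\,\triangle\,(Q-v))\bigr)\,dv.
\]
The count is $O(\min\{R^d,(1+|v|)R^{d-1}\})$. By dominated convergence the integral is $o(R^d)$, uniformly in the position of $Q$.

Since $D^-(X)=K^d$, there is thus a sequence of cubes with $R\to\infty$ along which $\sum_{x\in X\cap Q}(1-\Pi_{xx})=o(R^d)$. The terms are nonnegative. By subdivision, for every integer $L\ge1$ there is a cube $x_L+[-L,L)^d$ on which their sum is at most $1/L$. The compression of the positive operator $1-\Pi$ to this cube has trace, and hence norm, at most $1/L$. For coefficients $c$ supported in the cube, it follows that
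\begin{equation}\label{eq:riesz}
\Bigl\|\sum c_x\varphi_x\Bigr\|^2=\|T^*c\|^2\ge A\|\Pi c\|^2\ge A(1-1/L)\|c\|^2.
\end{equation}

The sets $X-x_L$ are uniformly separated. Along a subsequence, their counting measures converge vaguely to that of a separated set $X'$. The inequalities \eqref{eq:stab} pass to $X'$ for Schwartz functions in $\BB(S^d)$, and then for all of $\BB(S^d)$ by density. By \eqref{eq:riesz}, $\|\sum c_x\varphi_x\|^2\ge A\|c\|^2$ for finitely supported $c$ on $X'$. The adjoint of the sampling operator of $X'$ is therefore bounded below, so that operator is onto.
\end{proof}

The second bound follows a vector of samples while the spectrum slides along one coordinate axis. An angular estimate is also what gives the best ratio for two intervals in \cite{H2}.

\begin{lemma}\label{lem:wide}
Suppose that $N$ is not an integer. If $X$ is a stable sampling set for $\BB(S^d)$ with constants $A,B$ and $D^-(X)=K^d$, then
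\[
\frac{B-A}{B+A}\ge\sin\frac{\pi}{4\lfloor N\rfloor+2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit} we may assume that sampling maps $\BB(S^d)$ onto $\ell^2(X)$. The same is then true for every translate of $S^d$. For a measurable subset $E$ of a translate of $S$, let $\VV(E)\subset\ell^2(X)$ be the closed subspace of samples of functions in $\BB(E\times S^{d-1})$. Define $\psi\in[0,\pi/2)$ by $\sin\psi=(B-A)/(B+A)$.

If $E$ and $E'$ are disjoint subsets of the same translate of $S$, we have Wielandt's inequality
\begin{equation}\label{eq:wielandt}
|\ip v{v'}|\le\|v\|\|v'\|\sin\psi,\qquad v\in\VV(E),\ v'\in\VV(E').
\end{equation}
Indeed, normalize so that $\|v\|=\|v'\|=1$ and $c=\ip v{v'}\ge0$. The corresponding functions satisfy $\|f+f'\|=\|f-f'\|$, so \eqref{eq:stab} gives $A(2+2c)\le B(2-2c)$, which is \eqref{eq:wielandt}.

Write $N=\nu+\eta$ with $\nu=\lfloor N\rfloor$, and let $\alpha=\min\{\eta,1-\eta\}>0$. For integers $j$ put
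\[
E_j=j+[0,\alpha)+N\{0,\dots,K-1\},\qquad D_j=j+[\alpha,1)+N\{0,\dots,K-1\}.
\]
Then $E_j\cup D_j=S+j$ and $D_j\cup E_{j+1}=S+j+\alpha$, and both unions are disjoint. For nonzero vectors let $\angle(v,v')=\arccos\bigl(\operatorname{Re}\ip v{v'}/(\|v\|\|v'\|)\bigr)$. This is the geodesic distance between the normalized vectors on the unit sphere, so it obeys the triangle inequality.

Choose a nonzero $v_0\in\VV([N,N+\alpha))\subset\VV(E_0)$. Given a nonzero $v_j\in\VV(E_j)$, use $\ell^2(X)=\VV(D_j)+\VV(E_{j+1})$ to find $v_{j+1}\in\VV(E_{j+1})$ with $v_j-v_{j+1}\in\VV(D_j)$. The vectors $v_j$ and $v_{j+1}$ have the same orthogonal projection onto $\VV(D_j)^\perp$. By \eqref{eq:wielandt} this projection is nonzero and makes an angle at most $\psi$ with each of them. Hence $v_{j+1}\ne0$ and $\angle(v_j,v_{j+1})\le2\psi$, and so $\angle(v_0,v_\nu)\le2\nu\psi$.

On the other hand, $[N,N+\alpha)\subset D_\nu$. Thus \eqref{eq:wielandt} gives $\angle(v_0,v_\nu)\ge\pi/2-\psi$. Together these inequalities give $\psi\ge\pi/(4\nu+2)$.
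\end{proof}

\section{Reconstruction algorithm}\label{sec:alg}

We now specify the set $\Gamma$ in \eqref{eq:X}. With $n,k,h$ as in \eqref{eq:param}, let $g=\min\{k,h\}\le n/2$, and let $H=H_{n,g}$, $W=W_{n,g}$ and $\gamma$ be as in Lemma~\ref{lem:vand}. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}H^d,&k\le h,\\
\{y\in\ZZ_n^d: y_1+\dots+y_i\notin H\text{ for }1\le i\le d\},&k>h.\end{cases}
\end{equation}
The map from $y$ to its vector of partial sums is a bijection of $\ZZ_n^d$, so $\#\Gamma=k^d$ in both cases.

Suppose that $k>h$. Let $Y_i$ be the set of $y\in\ZZ_n^d$ for which $i$ is the first index with $y_1+\dots+y_i\in H$. Then $\Gamma,Y_1,\dots,Y_d$ partition $\ZZ_n^d$. An \emph{$i$-line} is a subset of $\ZZ_n^d$ obtained by fixing all coordinates except $y_i$, and we identify it with $\ZZ_n$ through $y_i$. For $E\subset\ZZ_n$ put
\[
U_E=\bigl(\ee(ly/n)\bigr)_{1\le l\le h,\ y\in E}.
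\]

Like the algorithm of \cite{F}, the procedure below treats one coordinate at a time. When $k>h$ it first fills in the missing values of $p_\xi$. The partial sums in \eqref{eq:Gamma} ensure that each earlier stage contributes at most $h$ computed values to any line being processed. As a result, the large error amplification occurs once and is not repeated in each coordinate.

\begin{theorem}\label{thm:alg}
Let $X$ be given by \eqref{eq:X} and \eqref{eq:Gamma}. Every $f\in\BB(S^d)$ is recovered from its samples on $X$ by the following steps, carried out for almost every $\xi\in I$.
\begin{description}
\item[Step 1] Compute $p(y)=p_\xi(y)$ for $y\in\Gamma$ from \eqref{eq:parseval} and \eqref{eq:data}.
\item[Step 2] If $k\le h$, apply $W^{-1}$ in each coordinate to obtain $a(\xi)$, and go to Step~5.
\item[Step 3] For $i=d,d-1,\dots,1$ and each $i$-line $\ell$ that meets $Y_i$, compute
\begin{equation}\label{eq:fill}
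p|_{\ell\cap Y_i}=-U_{\ell\cap Y_i}^{-1}\Bigl(U_{\ell\cap\Gamma}\,p|_{\ell\cap\Gamma}+\sum_{j>i}U_{\ell\cap Y_j}\,p|_{\ell\cap Y_j}\Bigr).
\end{equation}
\item[Step 4] Compute $a_l(\xi)=n^{-d}\sum_{y\in\ZZ_n^d}p(y)\ee(-\ip ly/n)$.
\item[Step 5] Set $\hat f(\xi+j_{P\xi}(l)/P)=a_l(\xi)$ for $l\in\{0,\dots,k-1\}^d$.
\end{description}
The matrices in Step~3 satisfy
\begin{equation}\label{eq:U}
\|U_{\ell\cap Y_i}^{-1}\|^2\le\frac\gamma h,\qquad \|U_{\ell\cap\Gamma}\|^2\le\min\{n,hk\},\qquad \|U_{\ell\cap Y_j}\|^2\le\gamma h\quad(j>i).
\end{equation}
\end{theorem}

\begin{proof}
Step~1 uses only samples on $X$. If $k\le h$, then $V$ is the $d$-fold tensor power of the invertible matrix $W$, which justifies Step~2.

Let $k>h$, and let $\ell$ be an $i$-line that meets $Y_i$. The first $i-1$ partial sums are constant on $\ell$ and lie outside $H$, so $\ell$ misses $Y_1,\dots,Y_{i-1}$. For $j\ge i$, the $j$th partial sum on $\ell$ is $y_i$ plus a constant. Hence $\ell\cap Y_i$ is a translate of $H$, and for $j>i$ the set $\ell\cap Y_j$ is contained in a translate of $H$.

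For a translate $E$ of $H$, the matrix $U_E$ is obtained from the transpose of $W$ by multiplying rows and columns by unimodular numbers. So Lemma~\ref{lem:vand} gives the invertibility of $U_{\ell\cap Y_i}$ and the first and third bounds in \eqref{eq:U}. The matrix $U_{\ell\cap\Gamma}$ is a submatrix of the $n\times n$ Fourier matrix and has at most $hk$ entries, which gives the second bound.

By \eqref{eq:p}, the restriction of $p$ to $\ell$ is a combination of the functions $\ee(l'y_i/n)$ with $0\le l'<k$. For $1\le l\le h$ we have $0<l+l'<n$, so $U_{\ZZ_n}(p|_\ell)=0$. Splitting this equation according to the partition of $\ell$ gives \eqref{eq:fill}, whose right side involves only values already known. After Step~3, $p$ is known on all of $\ZZ_n^d$, and Step~4 is Fourier inversion. Finally, the points in Step~5 cover $S^d$ by \eqref{eq:fiber}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

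The upper bounds come from estimating the steps of Theorem~\ref{thm:alg}, and the lower bounds from Lemmas~\ref{lem:narrow} and~\ref{lem:wide}.

\begin{proof}[Proof of \textup{(a)}]
Let $X$ be given by \eqref{eq:X} and \eqref{eq:Gamma}. By Lemma~\ref{lem:reduce}, it suffices to estimate the singular values of $V$. Note that $\gamma\le1+C_0/2$.

If $k\le h$, then $V=W^{\otimes d}$, and \eqref{eq:stab} holds with $A=\gamma^{-d}K^d$ and $B=\gamma^dK^d$. By convexity and \eqref{eq:kh},
\[
\frac BA\le\Bigl(1+C_0\frac kn\Bigr)^{2d}\le1+(1+C_0)^{2d}\,\frac kn\le1+\tfrac32(1+C_0)^{2d}\mu.
\]
This proves (a) in the first case.

Now let $k>h$. Take any vector $a$, and let $p(y)=\sum_la_l\ee(\ip ly/n)$. Put
\[
b_0=\|p|_\Gamma\|=\|Va\|,\qquad b_i=\|p|_{Y_i}\|,\qquad \Lambda=\gamma\min\{n/h,k\}.
\]
The identity \eqref{eq:fill} holds for this $p$. By \eqref{eq:U}, on each $i$-line $\ell$ that meets $Y_i$,
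\[
\|p|_{\ell\cap Y_i}\|\le\sqrt\Lambda\,\|p|_{\ell\cap\Gamma}\|+\gamma\sum_{j>i}\|p|_{\ell\cap Y_j}\|.
\]
The $i$-lines are disjoint, so Minkowski's inequality gives $b_i\le\sqrt\Lambda\,b_0+\gamma\sum_{j>i}b_j$. By downward induction on $i$,
\[
b_i\le(1+\gamma)^{d-i}\sqrt\Lambda\,b_0,\qquad 1\le i\le d.
\]
Since $n^d\|a\|^2=b_0^2+b_1^2+\dots+b_d^2$, we conclude that
\begin{equation}\label{eq:L}
\frac{n^d}L\|a\|^2\le\|Va\|^2\le n^d\|a\|^2,\qquad L=1+\Lambda\sum_{i=0}^{d-1}(1+\gamma)^{2i}.
\end{equation}
Thus \eqref{eq:stab} holds with $B=(n/P)^d$ and $A=B/L$. As $k<n<2k$, we have $K^d\le B\le(2K)^d$. Also $\Lambda\le2\gamma k/h\le3\gamma\mu$ by \eqref{eq:kh}. Hence $L\le1+C^d\mu$ for a suitable absolute constant $C$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
The upper bound follows from (a). Let $\nu=\lfloor N\rfloor$. Since $\sin x\ge3x/\pi$ on $[0,\pi/6]$, Lemma~\ref{lem:wide} gives
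\[
\kappa_d(M,N)\ge\frac{1+3/(4\nu+2)}{1-3/(4\nu+2)}=1+\frac6{4\nu-1}.
\]
If $\nu\ge2$, then $\frac6{4\nu-1}\ge\frac2{3(\nu-1)}\ge\frac23\mu$. If $\nu=1$ and $\mu<2$, then $\frac6{4\nu-1}=2\ge\frac23\mu$. In both cases $\mu<2$, so $1+\frac23\mu>\mu$. In the remaining case $\mu\ge2$, Lemma~\ref{lem:narrow} with $q=\lfloor\mu\rfloor\le K$ gives
\begin{equation}\label{eq:floor}
\kappa_d(M,N)\ge1+\lfloor\mu\rfloor.
\end{equation}
The right side exceeds both $\mu$ and $1+\frac23\mu$.
\end{proof}

\begin{proof}[Proof of \textup{(c)} and of \eqref{eq:examplebound}]
Let $d=1$. If $k\le h$, the set in (a) has $\kappa(X)\le(1+C_0/2)^2$. If $k>h$, then \eqref{eq:L} and \eqref{eq:kh} give
\[
\kappa(X)\le1+\Bigl(1+C_0\frac hn\Bigr)\frac nh=2+C_0+\frac kh\le\mu+C_0+\frac72.
\]
With (b), this proves the first assertion of (c).

Suppose that $\mu$ is an integer. Since $N\ne2$, we have $\mu\ge2$, and \eqref{eq:floor} gives $\kappa_d(M,N)\ge\mu+1$ for every $d$. It remains to attain this value when $d=1$.

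If $\mu=K$, then $N\le1+1/K$, so $P=r=s=1$ and $(n,k,h)=(K+1,K,1)$. Here $H=\{0\}$, $\gamma=1$ and $\Lambda=K$. In any dimension, $ky/n\equiv-y/n\pmod{\ZZ^d}$ and $\Gamma=-\Gamma$, so $X$ is the set \eqref{eq:example}. By \eqref{eq:L}, $\kappa(X)\le1+K(4^d-1)/3$. This proves \eqref{eq:examplebound}, and for $d=1$ it gives $\kappa_1(M,N)=K+1$.

Otherwise $N=1+1/q$ with $q=\mu$. In this case use the period $P=q$ in \eqref{eq:parseval}, together with the $Kq$ distinct shifts
\[
x_{y,u}=\frac q{q+1}\Bigl(y+\frac uK\Bigr)\in(0,q),\qquad 1\le y\le q,\quad 0\le u<K.
\]
For $0\le t<1$, the set $J(t)$ consists of the integers $j=m(q+1)+l$ with $0\le m<K$ and $0\le l<q$, and
\[
\ee\Bigl(\frac{jx_{y,u}}q\Bigr)=\ee\Bigl(\frac{ly}{q+1}\Bigr)\,\ee\Bigl(\frac{lu}{K(q+1)}\Bigr)\,\ee\Bigl(\frac{mu}K\Bigr).
\]
The matrix with these entries acts by a $K$-point Fourier transform in $m$, then by unimodular factors, and then, for each $u$, by $Z=(\ee(ly/(q+1)))_{y,l}$. The matrix $Z^*Z$ is $q+1$ times the identity minus the $q\times q$ matrix of ones, so its eigenvalues are $1$ and $q+1$. The resulting set has density $K$ and ratio at most $q+1$.
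\end{proof}

\begin{proof}[Proof of \textup{(d)}]
Each $X_i$ is separated. Let $0\le A_i\le B_i<\infty$ be its best constants for $\BB(S)$. Testing \eqref{eq:stab} on the functions $f_1(x_1)\cdots f_d(x_d)$ gives $A\le\prod A_i$ and $B\ge\prod B_i$. In particular every $A_i$ is positive, so $D^-(X_i)\ge K$ by Landau's theorem. Since $K^d=D^-(X)\ge\prod D^-(X_i)$, each $X_i$ has lower density exactly $K$. Therefore $\kappa(X)\ge\prod\kappa(X_i)\ge\kappa_1(M,N)^d$, which exceeds $\mu^d$ by (b).
\end{proof}

\end{document}
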